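\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Exp}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\tr}{{\tt tr}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{Proving multiplicativity of traces\\ by one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Janzing, Hoyer and Sch\"olkopf that renormalized traces are typically multiplicative when a covariance matrix is randomly rotated. The idea is to rotate in one coordinate plane at a time and to integrate by parts in the angle. The proof needs only linear algebra and calculus in one variable, and uses no result on concentration of measure. It gives the theorem as originally stated, with no factor in front of the exponential. It also gives the optimal constant $\kappa=4$ and improves $n-1$ in the exponent to $mn$, the product of the dimensions of cause and effect.
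\end{abstract}

\section{Motivation}
\label{Mot}

Let an $n$-dimensional cause $X$ with covariance matrix $C$ act on an $m$-dimensional effect $Y$ through a matrix $A$. The trace method of Janzing, Hoyer and Sch\"olkopf \cite{JHS} recognizes this causal direction by the approximate identity
\[
\tau_m(ACA^T)\approx\tau_n(C)\,\tau_m(AA^T)\,,\qquad \tau_n(\cdot):=\tr(\cdot)/n\,.
\]
Its justification is their main result \cite[Theorem~1]{JHS}. If $C$ is positive definite, $U$ is Haar distributed on the orthogonal group $O(n)$, and $\epsilon\geq0$, then
\begin{equation}\label{goal}
|\tau_m(AUCU^TA^T)-\tau_n(C)\tau_m(AA^T)|\leq 2\epsilon\,\|C\|\,\|AA^T\|
\end{equation}
with probability at least $1-\exp(-\kappa(n-1)\epsilon^2)$. Here $\|\cdot\|$ is the operator norm and $\kappa>0$ is a universal constant.

The argument in \cite{JHS} applies L\'evy's lemma to each of $m$ random unit vectors and then uses all the estimates at once. Jambulapati, Hasson, Park and Wang \cite{JHPW} pointed out that this step needs a union bound, which costs a dimension-dependent factor. Their own proof is the closest earlier work. It quotes the concentration of Lipschitz functions on $SO(n)$, which goes back to Gromov and Milman \cite{GM}, estimates a Lipschitz constant by von Neumann's trace inequality, and passes from $SO(n)$ to $O(n)$. It shows that (\ref{goal}) fails with probability at most $2\exp(-c\,mn\epsilon^2)$ for an unspecified $c>0$, so the order $mn$ of the exponent is due to them. One can also reduce to a single unit vector by Jensen's inequality and apply a Chernoff bound to each tail. This again leaves a factor $2$, and does not give the factor $m$.

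The factor $2$ cannot be absorbed into $\kappa$. For small $\epsilon$ a bound with this factor is empty, whereas the statement of \cite{JHS} still asserts that the trace lies very close to its mean with positive probability. For instance, a variable equal to $\pm1/\sqrt n$ with equal probabilities obeys the tail bound $2e^{-n\epsilon^2/2}$ but never comes closer to its mean than $1/\sqrt n$. For Lipschitz functions on the sphere and in Gauss space, two-sided bounds around the mean without this factor were proved by Aubrun, Jenkinson and Szarek \cite{AJS}.

Here we prove the full statement directly, by Stein's method \cite{Stein}. Chatterjee developed this method for concentration inequalities, including ones for Haar measures \cite{Ch1,Ch2}. Meckes used an infinitesimal version for the normal approximation of eigenfunctions of the Laplacian, among them quadratic forms on the sphere \cite{Meckes}. It is also known that an identity like (\ref{stein}) below, with bounded $S$, gives a Gaussian bound for each tail separately; see Nourdin and Viens \cite{NV}, and \cite{Saumard} for related estimates. What we add is an explicit identity of this kind for the trace, and a test function that handles both tails together.

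The case $n=2$ already shows the idea. Let $A^TA$ and $C$ be diagonal with entries $b_1,b_2$ and $c_1,c_2$, and let $U$ be the rotation by a uniform angle $\theta$. Then $\tr(AUCU^TA^T)$ differs from its mean by
\[
W=a\cos2\theta\,,\qquad a:=\tfrac12(b_1-b_2)(c_1-c_2)\,.
\]
For smooth $\varphi$, integration by parts in $\theta$ gives
\[
\Exp[W\varphi(W)]=\Exp[a^2\sin^2(2\theta)\,\varphi'(W)]\,.
\]
This is the integration by parts formula of a centered Gaussian, with the variance replaced by a bounded non-negative random variable. In dimension $n$, the deviation $W$ is a sum with one term for each coordinate plane, and each term can be treated in the same way.

Section~\ref{Res} contains the complete proof and shows that its constant is optimal. Section~\ref{Alg} derives an error bound for the decision rule of \cite{JHS}, and Section~\ref{Gen} describes a wider setting for the argument.

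\section{Multiplicativity results}
\label{Res}

By a {\it test function} we mean a continuous $\varphi:\R\to\R$ that has a bounded continuous derivative outside a finite set. On that set we put $\varphi':=0$. The following observation takes the place of L\'evy's lemma.

\begin{Lemma}[Gaussian tails without a prefactor]${}$\\ \label{Tail}
Let $v>0$, and let $W$ and $S$ be bounded random variables with $0\leq S\leq v$ and
\begin{equation}\label{stein}
\Exp[W\varphi(W)]=\Exp[S\varphi'(W)]
\end{equation}
for all test functions $\varphi$. Then $\Prob(|W|\geq t)\leq e^{-t^2/(2v)}$ for all $t>0$.
\end{Lemma}

\noindent
Proof: Put
\[
h(x):=\exp\frac{\min(x^2,t^2)}{2v}\,,\qquad \varphi(x):=\frac{h(x)-1}{x}\,,\qquad\varphi(0):=0\,.
\]
Then $\varphi$ is a test function, smooth except at $\pm t$. Since $h\geq1$, we have $\varphi'(x)\leq h'(x)/x$ for $x\neq0,\pm t$. Hence $\varphi'\leq h/v$ on $(-t,t)$, including $0$ by continuity, and $\varphi'\leq0$ elsewhere. By (\ref{stein}),
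\[
\Exp[h(W)]-1=\Exp[S\varphi'(W)]\leq\Exp\big[h(W){\bf 1}_{|W|<t}\big]\,.
\]
Rearranging gives $e^{t^2/(2v)}\,\Prob(|W|\geq t)\leq1$.
$\Box$

\medskip
The next theorem contains \cite[Theorem~1]{JHS} with $\kappa=4$, because $mn\geq n-1$.

\begin{Theorem}[multiplicativity of traces with an explicit constant]${}$\\ \label{Main}
For every symmetric positive definite $C\in\R^{n\times n}$, every $A\in\R^{m\times n}$ and every $\epsilon\geq0$, a Haar distributed $U\in O(n)$ satisfies
\[
|\tau_m(AUCU^TA^T)-\tau_n(C)\tau_m(AA^T)|\leq 2\epsilon\,\|C\|\,\|AA^T\|
\]
with probability at least $1-\exp(-4mn\epsilon^2)$.
\end{Theorem}

\noindent
Proof: The cases $A=0$ and $\epsilon=0$ are trivial. By invariance of the Haar measure we may assume that $A^TA$ is diagonal, with entries $b_1,\dots,b_n\geq0$. Put $M:=UCU^T$, so that $M_{ij}=\langle u_i,Cu_j\rangle$ for the rows $u_i$ of $U$. Since $\tr(M)=\tr(C)$, the difference to be estimated is $W/m$, where
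\begin{equation}\label{W}
W:=\sum_i b_i\big(M_{ii}-\tau_n(C)\big)=\frac1n\sum_{i<j}(b_i-b_j)(M_{ii}-M_{jj})\,.
\end{equation}

Fix $i<j$ and replace the rows $u_i,u_j$ by $u_i\cos\theta+u_j\sin\theta$ and $u_j\cos\theta-u_i\sin\theta$. Writing a dot for $d/d\theta$, we have $\dot u_i=u_j$ and $\dot u_j=-u_i$. Hence $\dot M_{ij}=M_{jj}-M_{ii}$ and $\dot W=2(b_i-b_j)M_{ij}$. For a test function $\varphi$ this gives
\[
\frac{d}{d\theta}\big(M_{ij}\varphi(W)\big)=(M_{jj}-M_{ii})\varphi(W)+2(b_i-b_j)M_{ij}^2\,\varphi'(W)\,.
\]
The formula holds for all but finitely many $\theta\in[0,2\pi]$, because the trigonometric polynomial $W$ either is constant or takes each value only finitely often there. By periodicity, the right-hand side has integral zero over $[0,2\pi]$. By invariance of the Haar measure, its expectation does not depend on $\theta$. So this expectation is zero. Multiplying by $(b_i-b_j)/n$ and summing over $i<j$, we obtain from (\ref{W}) the identity (\ref{stein}) with
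\[
S:=\frac2n\sum_{i<j}(b_i-b_j)^2M_{ij}^2\,.
\]

It remains to bound $S$. Off the diagonal, $M$ agrees with $M-\frac12\|C\|{\bf I}$. The latter has norm at most $\frac12\|C\|$, so its rows have length at most $\frac12\|C\|$. Using $(b_i-b_j)^2\leq b_i^2+b_j^2$ we get
\begin{equation}\label{S}
0\leq S\leq\frac2n\sum_i b_i^2\sum_{j\neq i}M_{ij}^2\leq\frac{\|C\|^2}{2n}\sum_i b_i^2\,.
\end{equation}
Finally, $\sum_i b_i^2=\tr((AA^T)^2)\leq m\|AA^T\|^2$. Thus Lemma~\ref{Tail} applies with
\[
v=\frac{m}{2n}\|C\|^2\|AA^T\|^2\qquad\hbox{and}\qquad t=2m\epsilon\,\|C\|\,\|AA^T\|\,,
\]
for which $t^2/(2v)=4mn\epsilon^2$.
$\Box$

\medskip
This completes the proof of the main theorem. An example with a one-dimensional effect shows that nothing was lost in the constant.

\begin{Lemma}[optimality of the constant]${}$\\ \label{Opt}
If (\ref{goal}) holds with probability at least $1-\exp(-\kappa(n-1)\epsilon^2)$ for all $m,n,A,C$ and $\epsilon$, then $\kappa\leq4$.
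\end{Lemma}

\noindent
Proof: Let $m=1$, $n=2k$ and $A=(1,0,\dots,0)$. Let $C$ be diagonal, with $k$ entries $1$ followed by $k$ entries $1/n$. The first row of $U$ is distributed as $g/\|g\|$ for a standard Gaussian vector $g\in\R^n$. Therefore $W$ is distributed as
\[
\Big(1-\frac1n\Big)\frac{\sum_{i\leq k}(g_i^2-g_{k+i}^2)}{2\|g\|^2}\,.
\]
By the central limit theorem and the law of large numbers, $\sqrt{2n}\,W$ converges in distribution to a standard Gaussian $G$. Fix $s>0$, take $\epsilon=s/\sqrt{8n}$ and let $n\to\infty$. The hypothesis gives $\Prob(|G|>s)\leq e^{-\kappa s^2/8}$. Since $s^{-2}\log\Prob(|G|>s)\to-1/2$ as $s\to\infty$, it follows that $\kappa\leq4$.
$\Box$

\medskip
The finer estimate of \cite{JHPW} also follows from (\ref{S}). Let $A\neq0$, and let $\beta_i$ and $\gamma_i$ be the eigenvalues of $A^TA$ and $C$ in decreasing order. Von Neumann's inequality says that $\tr(PQ)\leq\sum_ip_iq_i$ for positive semidefinite $P,Q$ with decreasingly ordered eigenvalues $p_i,q_i$. Using it as in \cite{JHPW}, we find
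\[
S\leq\frac2n\,\tr\big((A^TA)^2M^2\big)\leq\frac2n\sum_i\beta_i^2\gamma_i^2\,.
\]
By Lemma~\ref{Tail}, $|W|\leq\epsilon(\sum_i\beta_i^2\gamma_i^2)^{1/2}$ with probability at least $1-e^{-n\epsilon^2/4}$. This is their bound, with an explicit constant and without the factor $2$.

\section{Consequences for the inference algorithm}
\label{Alg}

The algorithm of \cite{JHS} evaluates
\[
\Delta(C,A):=\log\frac{\tau_m(ACA^T)}{\tau_n(C)\,\tau_m(AA^T)}
\]
in both directions. Suppose that $Y=AX$ with an invertible $n\times n$-matrix $A$, and that the exact covariance matrices are known. Given a threshold $\xi\geq0$, the algorithm names $X$ as the cause when
\[
|\Delta(C_{YY},A^{-1})|>|\Delta(C_{XX},A)|+\xi\,.
\]
Adding the two definitions gives the square case of \cite[Theorem~2]{JHS}:
\begin{equation}\label{sum}
\Delta(C_{XX},A)+\Delta(C_{YY},A^{-1})=-d\,,\quad d:=\log\big(\tau_n(AA^T)\,\tau_n((AA^T)^{-1})\big)\,.
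\end{equation}
By the Cauchy--Schwarz inequality, $d>0$ unless $A$ is a multiple of an orthogonal matrix.

\begin{Theorem}[error probability in the deterministic case]${}$\\
In this setting, let $C_{XX}=UCU^T$ with $C$ positive definite and $U$ Haar distributed. Let $0\leq\xi<d$ and $\eta:=1-e^{-(d-\xi)/2}$. Then $X$ is named as the cause with probability at least
\[
1-\exp\left(-n^2\eta^2\,\frac{\tau_n(C)^2}{\|C\|^2}\,\frac{\tau_n(AA^T)^2}{\tau_n((AA^T)^2)}\right)\,.
\]
\end{Theorem}

\noindent
Proof: Write $\Delta:=\Delta(C_{XX},A)$. By (\ref{sum}) it suffices that $|\Delta|<(d-\xi)/2$, which holds whenever $|e^\Delta-1|<\eta$. The variable (\ref{W}) equals $n\tau_n(C)\tau_n(AA^T)(e^\Delta-1)$. By (\ref{S}), Lemma~\ref{Tail} applies with $v=\frac12\|C\|^2\tau_n((AA^T)^2)$ and $t=n\eta\,\tau_n(C)\tau_n(AA^T)$.
$\Box$

\section{Outlook: generalizations of the argument}
\label{Gen}

It is proposed in \cite{JHS} to replace $O(n)$ by other groups and the trace by other statistics, a program pursued in \cite{BSSJ}. Lemma~\ref{Tail} is available whenever the centered statistic is an eigenfunction of a Laplacian, which is the setting of \cite{Meckes}. Let $W$ be an eigenfunction with eigenvalue $-\lambda<0$ on a closed Riemannian manifold with normalized volume, for instance a compact Lie group with an invariant metric. Green's formula then gives (\ref{stein}) with $S=\|\nabla W\|^2/\lambda$. If $\|\nabla W\|\leq L$, we conclude that
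\[
\Prob(|W|\geq t)\leq\exp\Big(-\frac{\lambda t^2}{2L^2}\Big)\,.
\]
No assumption on curvature or connectedness is involved. This explains why the two components of $O(n)$ needed no separate treatment in Section~\ref{Res}.

\section{Discussion}

The earlier proofs regard the trace as a Lipschitz function, and so rest on concentration theorems that cover all such functions. The trace is much more special: it splits over the coordinate planes as in (\ref{W}), and each piece is the derivative of a multiple of an off-diagonal entry along a circle. Once this is used, the only property of the Haar measure that we need is its invariance. The same feature limits the argument. It does not apply as it stands to the nonlinear traces $\tau_m((AUCU^TA^T)^p)$, which \cite{JHPW} treat by the general theory.

\begin{thebibliography}{99}

\bibitem{JHS}
D.~Janzing, P.~O.~Hoyer and B.~Sch\"olkopf.
Telling cause from effect based on high-dimensional observations.
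arXiv:0909.4386, 2009.

\bibitem{JHPW}
A.~Jambulapati, H.~Hasson, Y.~Park and Y.~Wang.
Testing causality for high dimensional data.
arXiv:2303.07774, 2023.

\bibitem{GM}
M.~Gromov and V.~D.~Milman.
A topological application of the isoperimetric inequality.
{\it Amer. J. Math.} 105:843--854, 1983.

\bibitem{AJS}
G.~Aubrun, J.~Jenkinson and S.~J.~Szarek.
Optimal constants in concentration inequalities on the sphere and in the Gauss space.
arXiv:2406.13581, 2024.

\bibitem{Stein}
C.~Stein.
{\it Approximate Computation of Expectations}.
IMS Lecture Notes--Monograph Series 7, 1986.

\bibitem{Ch1}
S.~Chatterjee.
Stein's method for concentration inequalities.
{\it Probab. Theory Related Fields} 138:305--321, 2007.

\bibitem{Ch2}
S.~Chatterjee.
Concentration of Haar measures, with an application to random matrices.
arXiv:math/0508518, 2005.

\bibitem{Meckes}
E.~Meckes.
On the approximate normality of eigenfunctions of the Laplacian.
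arXiv:0705.1342, 2007.

\bibitem{NV}
I.~Nourdin and F.~G.~Viens.
Density estimates and concentration inequalities with Malliavin calculus.
arXiv:0808.2088, 2008.

\bibitem{Saumard}
A.~Saumard.
Weighted Poincar\'e inequalities, concentration inequalities and tail bounds related to the Stein kernels in dimension one.
arXiv:1804.03926, 2018.

\bibitem{BSSJ}
M.~Besserve, N.~Shajarisales, B.~Sch\"olkopf and D.~Janzing.
Group invariance principles for causal generative models.
arXiv:1705.02212, 2017.

\end{thebibliography}

\end{document}
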